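\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{FairRegret}_T}
\newcommand{\foful}{\textsc{$L_1$-OFUL}\xspace}
\newcommand{\epsgreedy}{\textsc{Constrained-$\varepsilon$-Greedy}\xspace}

\title{\bf Short Proofs of the Regret Bounds for\\ Fair Bandit-based Personalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bias in personalized content can be limited by confining the sampling distribution of a bandit algorithm to a polytope of fair distributions. Celis, Kapoor, Salehi and Vishnoi proposed a fast $\eps$-greedy algorithm for this problem, with regret $O(\log T/(\eta\gamma^2))$. We give a one-page proof of this bound whose only concentration tool is Hoeffding's lemma. The estimation error of each arm is dominated by an exponential weight that shrinks in expectation whenever the arm is played, and the regret is bounded by a linear function of these weights. The proof has no tail events and no union bound, and so it also removes a factor of the number of arms that the original argument leaves unaccounted for. We also give a short, self-contained proof of the bound for their second algorithm, \foful, with the original constants.
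\end{abstract}

\section{Introduction}

A recommender that learns from clicks may end up showing a user only one kind of content. To prevent this, Celis, Kapoor, Salehi and Vishnoi \cite{CKSV18} bound, in every round, the probability of showing each group of content. Their main technical contribution is \epsgreedy, which respects these bounds, solves one linear program per round, and has logarithmic regret (Theorem~\ref{thm:greedy}). They also analyze a slower optimistic algorithm, \foful (Theorems~\ref{thm:oful} and~\ref{thm:precise}). We keep their numbering of the theorems.

Their analysis of \epsgreedy asks that all $k$ empirical means be accurate at once. It takes a union bound over the arms, splits according to whether an arm has been sampled often enough, and applies Bernstein's inequality to the number of samples and the Chernoff--Hoeffding bound to their mean. Completing this argument takes further work. The number of samples depends on the rewards, so one cannot simply condition on it. Moreover, the sum over the arms is dropped in the last substitution, and restoring it gives $k$ times the stated bound. \emph{Can the stated bound be proved without showing that all the estimates are accurate?}

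It can, and the proof gets shorter. A greedy step loses reward only if it underestimates the optimal distribution or overestimates the chosen one. The optimal distribution is fixed, so its error is an average over arms and needs no union bound. The chosen distribution is being sampled, so its error corrects itself. A single one-step inequality (Lemma~\ref{lem:weights}) quantifies both effects. The complete argument is in Section~\ref{sec:greedy}, which is independent of Section~\ref{sec:oful}.

For \foful, the proof in \cite{CKSV18} imports five results from \cite{DHK08,APS11}. Here the simplification is more modest. We keep the outline of \cite{APS11} and shorten its steps, so that the whole argument fits in about a page and imports none of those results.

\section{Bandit Optimization and Personalization}

Both algorithms treat each user context separately, so we fix one context. There are $k\ge2$ pieces of content, or \emph{arms}, with unknown mean rewards $\mu^\star\in[0,1]^k$. In round $t$ the algorithm uses the history to choose a distribution $x^t$ on $[k]$, draws an arm $a^t\sim x^t$, and observes a reward $r_t$. Given the history and $a^t=a$, the reward has mean $\mu^\star_a$. Rewards lie in $[0,1]$, except in Theorem~\ref{thm:precise}, which allows subgaussian noise. We write $\E_t$ for expectation given everything that precedes the draw of $a^t$. Logarithms are natural.

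\section{The Model}

Given groups $G_1,\dots,G_g\subseteq[k]$ and bounds $\ell_i\le u_i$, a distribution $p$ on $[k]$ is \emph{fair} in the sense of \cite{CKSV18} if
\[
\ell_i\le\sum_{a\in G_i}p_a\le u_i\qquad\text{for all } i\in[g].
\]
The fair distributions form a polytope $\cC$, and every $x^t$ must belong to it. Let $v^\star$ be a vertex of $\cC$ maximizing $\ip{\mu^\star}{\cdot}$, and put
\[
\Delta(p):=\ip{\mu^\star}{v^\star-p}\in[0,1]\quad(p\in\cC),
\qquad
\Reg:=\sum_{t=1}^T\Delta(x^t).
\]
This is the form of the regret used in the proofs of \cite{CKSV18}. It has the same expectation as $T\ip{\mu^\star}{v^\star}-\sum_{t\le T} r_t$. The \emph{gap} $\gamma\le 1$ is the least value of $\Delta(v)$ over the vertices $v\ne v^\star$. As in \cite{CKSV18}, it is assumed to be positive.

\section{Other Related Work}

The framework of \cite{CKSV18} was developed further in \cite{CKSV19}. Its analysis of \epsgreedy adapts that of Auer, Cesa-Bianchi and Fischer \cite{ACF02}. Separating underestimation of the best arm from overestimation of the played arm is standard for index policies \cite{GC11}, \cite[Chapter~8]{LS20}, including ones with forced exploration (see, e.g., \cite{GSA26}). It is also known that an arm is rarely both played and badly estimated (see, e.g., \cite{CP14}). The weights in Section~\ref{sec:greedy} are exponential supermartingales of the kind used in \cite{GC11} to handle random sample sizes. What we add is to charge the regret directly to these weights and to use their strict expected decrease for both kinds of error.

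For \foful, optimism and the determinant potential come from \cite{DHK08,APS11}. Lemma~\ref{lem:conf} is the method of mixtures \cite{PKL04}, as applied in \cite{APS11}, and the form of its radius appears in \cite{FRKP23}. We place the bias of the estimator in the initial value of the supermartingale, so it needs no separate estimate. Bounding the determinant twice, the second time through the number of suboptimal rounds, is the idea behind \cite[Theorem~5]{APS11}. We use Hadamard's inequality in place of the eigenvalue perturbation argument given there.

\section{Algorithmic Results}

The following two guarantees, and the algorithms described after them, are from \cite{CKSV18}.

\begin{theorem}\label{thm:oful}
For all $T\ge T_0(k,\gamma,\sigma)$, \foful with $\delta=1/T$ satisfies
\[
\E[\Reg]=O\Big(\frac k\gamma\big(\log^2T+k\log T+k^2\log\log T\big)\Big),
\]
with an absolute implied constant.
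\end{theorem}

\begin{theorem}\label{thm:greedy}
Suppose that every coordinate of $q_f\in\cC$ is at least $\eta>0$, and let $0<d\le\gamma$. For all $T\ge1$, \epsgreedy with $\eps_t=\min\{1,4/(\eta d^2t)\}$ satisfies
\[
\E[\Reg]\le\frac{24\log T+44}{\eta d^2}.
\]
In particular, $d=\min\{\gamma,1/2\}\ge\gamma/2$ gives $\E[\Reg]=O\big(\log T/(\eta\gamma^2)\big)$ for $T\ge2$.
\end{theorem}

\noindent
No threshold $T_0$ is mentioned in \cite{CKSV18}, where Theorem~\ref{thm:oful} summarizes an explicit bound valid for every $T$. We prove that explicit bound as Theorem~\ref{thm:precise}. Appendix~\ref{app} shows that the summary is false without a threshold. In Theorem~\ref{thm:greedy}, the original hypothesis is that $\cC$ contains the $\ell_\infty$-ball of radius $\eta$ about $q_f$ (within the hyperplane $\sum_ap_a=1$). It implies ours, because the points of that ball must have nonnegative coordinates.

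\paragraph{\foful.}
The inputs are $\delta\in(0,1)$ and $\sigma\ge\max\{1,\|\mu^\star\|_2\}$. In round $t$ the algorithm forms
\[
V_t:=I+\sum_{s<t}p^s(p^s)^\top,\qquad
\hat\mu_t:=V_t^{-1}\sum_{s<t}r_sp^s,\qquad
\beta_t:=\Big(\sigma+\sqrt{\log(\det (V_t)/\delta)}\Big)^2,
\]
and the set $B^1_t:=\{\mu:\|V_t^{1/2}(\mu-\hat\mu_t)\|_1\le\sqrt{k\beta_t}\}$. It samples from $x^t:=p^t$, where $p^t$ is a vertex of $\cC$ maximizing the convex function $p\mapsto\max_{\mu\in B_t^1}\ip{\mu}{p}$.

\paragraph{\epsgreedy.}
Let $\bar\mu_{t,a}$ be the average reward of arm $a$ before round $t$, or $0$ if the arm has not been played. The algorithm takes any $p^t\in\cC$ maximizing $\ip{\bar\mu_t}{\cdot}$ and samples from
\[
x^t:=(1-\eps_t)p^t+\eps_tq_f\in\cC .
\]

\section{Proofs}

We use three textbook facts. Section~\ref{sec:greedy} needs only the first.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $Y\in[0,1]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2/8}$ for all $\lambda\in\R$.
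\item \emph{Ville's inequality.} With probability at least $1-\delta$, a positive supermartingale with deterministic initial value $M_1$ never exceeds $M_1/\delta$.
\item \emph{Hadamard's inequality.} The determinant of a positive definite matrix is at most the product of its diagonal entries.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:oful}}\label{sec:oful}

\paragraph{Notation for the proof.}
Write
\[
\|y\|_A:=\sqrt{y^\top Ay},\qquad
\xi_t:=r_t-\ip{\mu^\star}{p^t},\qquad
D_t:=\log\det V_t+2\log(1/\delta).
\]
The sequence $D_t$ is nondecreasing. All we require of the noise and the radius is that, for some $\rho>0$,
\begin{equation}\label{eq:noise}
\E_te^{\lambda\xi_t}\le e^{\rho^2\lambda^2/2}\quad(\lambda\in\R),
\qquad
\sigma^2+\rho^2D_t\le\beta_t\le\sigma^2\big(1+\sqrt{D_t}\big)^2 .
\end{equation}
The radius defined above meets the second condition whenever $\rho^2\le1/2$. So \eqref{eq:noise} holds for rewards in $[0,1]$, where Hoeffding's lemma gives $\rho=1/2$. For a general subgaussian constant the radius has to scale with $\rho$, and the usual choice $\beta_t=(\sigma+\rho\sqrt{D_t})^2$ of \cite{APS11} meets the condition if $\sigma\ge\rho$.

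\begin{theorem}\label{thm:precise}
Assume \eqref{eq:noise}. For $T\ge1$ put
\[
H:=k\log\Big(1+\frac Tk\Big)+2\log\frac1\delta,
\qquad
\Lambda:=\log T+(k-1)\log\frac{64\sigma^2H^2}{\gamma^2}+2\log\frac1\delta .
\]
With probability at least $1-\delta$, \foful has $\Reg\le8k\sigma^2\Lambda^2/\gamma$.
\end{theorem}

\paragraph{Technical lemma.}
The probabilistic part of the proof is one Gaussian integral.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, we have $\|\hat\mu_t-\mu^\star\|_{V_t}^2\le\sigma^2+\rho^2D_t\le\beta_t$ for all $t$.
\end{lemma}

\begin{proof}
Let $S_t:=V_t(\hat\mu_t-\mu^\star)=-\mu^\star+\sum_{s<t}\xi_sp^s$. For each $y\in\R^k$, the process
$\exp\big((\ip{y}{S_t}-\frac12\|y\|_{V_t}^2)/\rho^2\big)$
is a supermartingale, by \eqref{eq:noise} with $\lambda=\ip{y}{p^t}/\rho^2$. Hence so is its integral over $y\in\R^k$, which is $(2\pi\rho^2)^{k/2}$ times
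\[
M_t:=(\det V_t)^{-1/2}\exp\big(\|\hat\mu_t-\mu^\star\|^2_{V_t}/(2\rho^2)\big).
\]
Since $M_1\le e^{\sigma^2/(2\rho^2)}$, Ville's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precise}]
We always have $H\ge2\log(3/2)>0.8$, so $\Lambda>3.6$ and the claimed bound exceeds $100k$. Since $\Reg\le T$, we may assume $T>100k$. Then $H\ge2\log101>9$ and $\Lambda\ge\log(200\cdot64)>9$.

Work on the event of Lemma~\ref{lem:conf}, where $\mu^\star\in B^1_t$ by Cauchy--Schwarz. Let $\tilde\mu_t$ maximize $\ip{\cdot}{p^t}$ over $B_t^1$, and put $w_t:=\|p^t\|_{V_t^{-1}}\le1$. The choice of $p^t$ gives $\ip{\tilde\mu_t}{p^t}\ge\ip{\mu^\star}{v^\star}$. As $\|\cdot\|_2\le\|\cdot\|_1$ and $k\ge2$,
\[
\Delta(p^t)\le\ip{\tilde\mu_t-\hat\mu_t}{p^t}+\ip{\hat\mu_t-\mu^\star}{p^t}
\le(\sqrt k+1)\sqrt{\beta_t}\,w_t\le\sqrt{3k\beta_t}\,w_t .
\]
Now $\det V_{t+1}=(1+w_t^2)\det V_t$, so $w_t^2\le\frac32\log(1+w_t^2)=\frac32(D_{t+1}-D_t)$. Squaring and summing, we get for every $X\ge\max\{D_{T+1},9\}$ that
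\begin{equation}\label{eq:squares}
\sum_{t=1}^T\Delta(p^t)^2\le\frac92\,kX\max_{t\le T}\beta_t\le8k\sigma^2X^2 ,
\end{equation}
where the last step uses $\beta_t\le\sigma^2(1+\sqrt X)^2\le\frac{16}9\sigma^2X$.

We apply \eqref{eq:squares} twice. The trace of $V_{T+1}$ is at most $k+T$, so $D_{T+1}\le H$ by AM--GM. Taking $X=H$ shows that the number $m$ of rounds with $p^t\ne v^\star$ is at most $8k\sigma^2H^2/\gamma^2$. Write $V_{T+1}$ in an orthonormal basis whose first vector is parallel to $v^\star$. The first diagonal entry is at most $1+T$, and the others sum to at most $k-1+m$. By Hadamard's inequality and AM--GM,
\[
\det V_{T+1}\le(1+T)\Big(1+\frac m{k-1}\Big)^{k-1}
\le2T\Big(\frac{17\sigma^2H^2}{\gamma^2}\Big)^{k-1}
\le T\Big(\frac{64\sigma^2H^2}{\gamma^2}\Big)^{k-1}.
\]
Thus $D_{T+1}\le\Lambda$. Take $X=\Lambda$ in \eqref{eq:squares}, and use that $\Delta(v)\le\Delta(v)^2/\gamma$ at every vertex $v$.
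\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oful}]
With $\delta=1/T$ we have $\Lambda/\log T\to3$. So $\sigma^2\le\Lambda\le4\log T$ and $T>100k$ for all large $T$. On the event of Lemma~\ref{lem:conf} we showed $D_{T+1}\le\Lambda$, whence $\beta_t\le(\sigma+\sqrt\Lambda)^2\le4\Lambda$ for $t\le T$. The first inequality in \eqref{eq:squares} then gives $\Reg\le18k\Lambda^2/\gamma$. The complementary event contributes at most $\delta T=1$ to the expectation, so $\E[\Reg]\le1+288\,(k/\gamma)\log^2T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{sec:greedy}

\paragraph{Notation for the proof.}
Put $\theta:=2d/5$ and $n:=4/(\eta d^2)\ge1$, so that $\eps_t=n/\max\{n,t\}$. Give each arm $a$ two weights, one for each sign of its error:
\[
W^\pm_{t,a}:=\exp\Big(4\theta\sum_{s<t:\ a^s=a}\big(\pm(r_s-\mu^\star_a)-\theta\big)\Big).
\]
All weights start at $1$. We write $W_t^\pm\in\R^k$ for the vectors of weights.

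\paragraph{Technical lemma.}
The weights dominate the errors, and sampling shrinks them.

\begin{lemma}\label{lem:weights}
For all $t$ and $a$, and for both signs,
\[
\text{\rm(a)}\quad \pm(\bar\mu_{t,a}-\mu^\star_a)\le\theta+W^\pm_{t,a},
\qquad\qquad
\text{\rm(b)}\quad \E_tW^\pm_{t+1,a}\le\Big(1-\frac{d^2}4x^t_a\Big)W^\pm_{t,a}.
\]
\end{lemma}

\begin{proof}
(a) The left side is at most $1$. If it exceeds $\theta$, the sum defining $W^\pm_{t,a}$ is nonnegative (possibly empty), so $W^\pm_{t,a}\ge1$.

(b) The weight changes only if $a^t=a$, which has probability $x^t_a$. It is then multiplied by $e^{\pm4\theta(r_t-\mu_a^\star)-4\theta^2}$. By Hoeffding's lemma this factor has conditional mean at most $e^{-2\theta^2}=e^{-0.32d^2}\le1-d^2/4$. The last step uses $e^{-y}\le1-y+y^2/2$ and $d\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $v\neq v^\star$ be a vertex maximizing $\ip{\bar\mu_t}{\cdot}$ over $\cC$. By (a),
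\[
\Delta(v)\le\ip{\mu^\star-\bar\mu_t}{v^\star}+\ip{\bar\mu_t-\mu^\star}{v}
\le2\theta+\ip{W^-_t}{v^\star}+\ip{W^+_t}{v}.
\]
Since $2\theta\le\frac45\gamma\le\frac45\Delta(v)$, we get $\Delta(v)\le5\ip{W^-_t}{v^\star}+5\ip{W^+_t}{v}$. This also holds for $v=v^\star$, and hence for $p^t$, which is a convex combination of maximizing vertices. As $\Delta(q_f)\le1$ and $(1-\eps_t)p^t\le x^t$ coordinatewise,
\begin{equation}\label{eq:round}
\Delta(x^t)\le\eps_t+5\ip{W^-_t}{v^\star}+5\ip{W^+_t}{x^t}.
\end{equation}

\emph{Underestimation.} We claim that $\E W^-_{t,a}\le\eps_t$. At $t=1$ both sides equal $1$. Put $s=\max\{n,t\}$. From $x^t_a\ge\eta\eps_t$ we get $d^2x^t_a/4\ge1/s$, so by (b) and induction,
\[
\E W^-_{t+1,a}\le\Big(1-\frac1s\Big)\frac ns\le\frac n{s+1}\le\eps_{t+1}.
\]
Since $v^\star$ is a fixed distribution, it follows that $\E\ip{W_t^-}{v^\star}\le\eps_t$.

\emph{Overestimation.} Rearranging (b) gives a telescoping sum:
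\[
\sum_{t=1}^T\E\ip{W^+_t}{x^t}
\le\frac4{d^2}\sum_{a=1}^k\sum_{t=1}^T\big(\E W^+_{t,a}-\E W^+_{t+1,a}\big)
\le\frac{4k}{d^2}\le n .
\]
Here $k\eta\le1$ because the coordinates of $q_f$ sum to $1$.

Summing \eqref{eq:round} over $t$ and using $\sum_{t\le T}\eps_t\le n(1+\log T)$,
\[
\E[\Reg]\le6\sum_{t=1}^T\eps_t+5n\le n(6\log T+11)=\frac{24\log T+44}{\eta d^2}.\qedhere
\]
\end{proof}

\section{Conclusion}

The guarantee for \epsgreedy follows from one inequality, Lemma~\ref{lem:weights}(b), used twice. Iterating it shows that exploration removes underestimates. Summing it shows that overestimates have a bounded total cost. Neither this proof nor the one for \foful uses the group structure, so both apply to any polytope of distributions with a positive gap.

\begin{thebibliography}{99}
\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.
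\bibitem{ACF02} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{CKSV18} L.~E.~Celis, S.~Kapoor, F.~Salehi and N.~K.~Vishnoi. An algorithmic framework to control bias in bandit-based personalization. arXiv:1802.08674, 2018.
\bibitem{CKSV19} L.~E.~Celis, S.~Kapoor, F.~Salehi and N.~K.~Vishnoi. Controlling polarization in personalization: an algorithmic framework. In \emph{FAT*}, 2019.
\bibitem{CP14} R.~Combes and A.~Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. In \emph{ICML}, 2014.
\bibitem{DHK08} V.~Dani, T.~P.~Hayes and S.~M.~Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.
\bibitem{PKL04} V.~H.~de la Pe\~na, M.~J.~Klass and T.~L.~Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.
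\bibitem{FRKP23} H.~Flynn, D.~Reeb, M.~Kandemir and J.~Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. In \emph{NeurIPS}, 2023. arXiv:2309.14298.
\bibitem{GC11} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{COLT}, 2011.
\bibitem{GSA26} P.~Gupta, A.~Sethi and S.~Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.
\bibitem{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\appendix
\section{The Threshold in Theorem~\ref{thm:oful}}\label{app}

This example, which is not used in the proofs, shows that the bound of Theorem~\ref{thm:oful} cannot hold for all $k$ and $T$ with an absolute constant. Let $\cC$ be the whole simplex and $\mu^\star=(1,0,\dots,0)$, so that the rewards are deterministic and $\gamma=1$. Take $k$ large and $T=\lceil k^3\log k\rceil$. The expression in Theorem~\ref{thm:oful} is then $O(k^3\log\log k)$. We show that \foful has regret $\Omega(k^3\log k)$ for every $\sigma\ge1$ and $\delta\in(0,1)$.

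This is clear if arm $1$ is played at most $T/2$ times. Otherwise, let $t$ be the last round in which it is played. Then $V_t=\operatorname{diag}(h_1,\dots,h_k)$, where $h_a-1$ counts the earlier plays of arm $a$, and $h_1>T/2$. Arm $1$ maximizes $\hat\mu_{t,a}+\sqrt{k\beta_t/h_a}$ over $a$, and $\hat\mu_t\in[0,1]^k$. So for every $a$,
\[
h_a^{-1/2}\le(k\beta_t)^{-1/2}+(T/2)^{-1/2},
\qquad\text{and hence}\qquad
h_a\ge\tfrac14\min\{k\beta_t,\,T/2\}.
\]
Since $\beta_t\ge1$, this gives $h_a\ge k/4$, and therefore $\beta_t\ge\log\det V_t\ge k\log(k/4)$. The same inequality now gives $h_a\ge\frac14k^2\log(k/4)$. The regret is at least $\sum_{a\ne1}(h_a-1)=\Omega(k^3\log k)$.

\end{document}
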